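# The average complexity of full-Newton step interior-point methods for convex quadratic optimization with random signs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, the average number of iterations of a full-Newton step infeasible interior-point algorithm for convex quadratic optimization over the orthant. The data are arbitrary. Each of the $n$ sign constraints gets a random direction, and variables are deleted at a rate drawn uniformly from $[0,\gamma]$. The average, which includes unsolvable instances, is at most $(n/\max\{\gamma,n^{-1/2}\})^{1/4}$ times logarithmic factors. For fixed $\gamma>0$ this is the order $n^{1/4}$ anticipated by Mizuno, Todd and Ye. For every $\gamma$ we construct data with a matching lower bound, which applies to all methods that follow the central path by line segments in a 2-norm neighborhood. In particular, the anticipated exponent fails in the classical sign-invariant model $\gamma=0$, where the exact exponent is $3/8$.

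**Keywords** Convex quadratic optimization · Infeasible interior-point method · Full-Newton step · Average-case complexity · Lower bound

**Mathematics Subject Classification (2010)** 90C51 · 90C20

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$, and let $H$ be symmetric and positive semidefinite. We study the convex quadratic optimization (CQO) problem

$$\min\{c^Tx+\tfrac12x^THx:\ Ax=b,\ x\ge0\}\tag{P}$$

and its dual

$$\max\{b^Ty-\tfrac12x^THx:\ A^Ty-Hx+s=c,\ s\ge0\}.\tag{D}$$

A triple with $x,s\ge0$ is an *$\epsilon$-solution* if $x^Ts$ and the norms of both residuals are at most $\epsilon$.

Interior-point methods (IPMs) for CQO need $O(\sqrt n)$ iterations per digit [14]. Roos [16, 17] developed infeasible IPMs with full Newton steps, and Kheirfam [11] extended the one-step version to quadratic objectives over symmetric cones. The experiments in [11], all on the orthant and with benchmark matrices, tolerate far larger updates than the theory allows. This raises the question of how long a full step can typically be when nothing is assumed about the matrices.

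Mizuno, Todd and Ye [13] gave a heuristic argument that $n^{1/4}$ iterations per digit should be typical in the 2-norm neighborhood for linear optimization. Exponents below $1/2$ have been proved for special classes, by Sonnevend, Stoer and Zhao [18] and by Vladu [23]. The probabilistic analysis in [3] retains the factor $\sqrt n$. For arbitrary data, the classical average is taken over the directions of the inequalities, as for the simplex method [1, 20]. In this sign-invariant model there are bounds on the number of turns [4] and on the total curvature [8, 9] of the central path. They do not give iteration bounds below $\sqrt n$.

We use the following model, with a parameter $\gamma\in[0,1]$.

> Fix arbitrary data $(A,H,b,c)$. Draw $\beta$ uniformly from $[0,\gamma]$ and delete each variable independently with probability $\beta$. Then draw independent uniform signs $\sigma_j$ and replace the remaining data by $(A\Sigma,\Sigma H\Sigma,b,\Sigma c)$, where $\Sigma=\operatorname{diag}(\sigma)$.

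The case $\gamma=0$ is the sign-invariant model. Put $\bar\gamma=\max\{\gamma,n^{-1/2}\}$. We prove that, for the worst data, the expected number of iterations is

$$(n/\bar\gamma)^{1/4}$$

up to logarithmic factors (Theorems 1 and 2). So the exponent is $1/4$ if about one percent of the variables are deleted, and $3/8$ if none are.

The upper bound concerns an infeasible algorithm with one full Newton step per iteration. It returns an $\epsilon$-solution or shows that no optimal solution lies in a prescribed ball. The lower bound also holds for the ordinary central path of strictly feasible instances.

The average includes unsolvable instances. If $\gamma=0$, $H\succ0$, $m\le n/2$ and $(A,b)$ is in general position, at least half of the instances are solvable, since $\{Ax=b\}$ meets $\sum_{i\le n-m}\binom ni$ orthants. For $H=0$ the solvable instances can be rare, and we claim no improvement conditional on them.

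Section 2 collects probabilistic tools. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Products, quotients and logarithms of vectors are componentwise, and $e$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean or spectral. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants unless stated otherwise. The *cube* has the subsets $B\subseteq\{1,\dots,n\}$ as vertices, and its edge $(B,j)$ joins $B$ to $B\triangle j$.

The first lemma is a standard consequence of uniform sampling (cf. [6]).

**Lemma 1** *Let $a_j$ be finitely many unit vectors in a space of dimension at most $n$. Select each independently with probability $\delta'\ge\delta$, and let $\Pi$ project onto the orthogonal complement of the selected vectors. For $\Lambda\ge1$, with probability at least $1-n\exp(-\Lambda/8)$,*
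$$\sum_j\Pi a_ja_j^T\Pi\preceq(\Lambda/\delta)I.$$

*Proof* The matrix Chernoff bound [21] states that independent matrices $0\preceq Y_j\preceq I/\Lambda$ with $\sum\mathbb EY_j=I$ satisfy $\sum Y_j\succeq I/2$ with at least this probability. Put $E=\Lambda I+\delta'\sum_ja_ja_j^T$. Split $\Lambda I$ into deterministic pieces $\preceq I$ and conjugate by $E^{-1/2}$. This gives $\Lambda I+\sum_{\text{selected}}a_ja_j^T\succeq E/2$. Now restrict to the range of $\Pi$. □

The next proof follows the pairing argument for the noncommutative Khintchine inequality [5].

**Lemma 2** *Give the edges of the cube nonnegative weights whose squares sum to at most $\Lambda$ at each vertex. Let $T$ be a $2^n\times2^n$ matrix supported on the edges, with entries bounded in absolute value by the weights. If $\psi$ is a uniformly random member of an orthonormal basis, then $\mathbb E\|T\psi\|^{2l}\le(2l\Lambda)^l$ for all integers $l\ge1$.*

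*Proof* By Jensen's inequality the expectation is at most $2^{-n}\operatorname{tr}(T^TT)^l$. The trace is at most the total weight of the closed walks of length $2l$. Such a walk uses each direction an even number of times, so its steps can be paired into steps of equal direction.

Fix one of the at most $(2l)^l$ pairings, and sum over the starting vertex and the directions of the pairs. Apply the Cauchy–Schwarz inequality, separating the first steps of the pairs from the second steps. For the squared weights of the first steps, sum over the directions in reverse order of first appearance. Each summation contributes at most $\Lambda$, so the total is at most $2^n\Lambda^l$. Reversing the walk gives the same bound for the second steps. □

**Lemma 3** *Let $F\in\mathbb R^{r\times l}$, $f\in\mathbb R^r$ and $h\in\mathbb R^l$ have independent standard normal entries.*

(i) [7] *If $r\ge l$, all singular values of $F$ are within $\sqrt l+t$ of $\sqrt r$ with probability at least $1-2\exp(-t^2/2)$. For a fixed matrix $T$, we have $\|Th\|\le\|T\|_F+t\|T\|$ with probability at least $1-\exp(-t^2/2)$.*

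(ii) (Gordon's inequality, see [19]) *If $w$ and $a$ range over compact sets, then*
$$\mathbb P\big(\min_w\max_aa^TFw<t\big)\le2\,\mathbb P\big(\min_w\max_a(\|w\|f^Ta+\|a\|h^Tw)\le t\big).$$

## 3 An infeasible algorithm

Choose an accuracy $\epsilon\in(0,1]$ and a radius $\rho\ge1$, and let

$$\Omega=\max\{1,\|A\|,\|H\|,\|b\|,\|c\|\},\qquad \zeta\ge100\,n\,\Omega^2\rho/\epsilon,\qquad L=\log\zeta.\tag{1}$$

A value of $\zeta$ that satisfies (1) still does so after deletions and sign changes.

### 3.1 The perturbed problems

We need a perturbation that commutes with sign changes, so we use primal-dual regularization (cf. [2]). For $\nu>0$, replace the equations of (P) and (D) by

$$Ax+\nu y=b,\qquad A^Ty-(H+\nu I)x+s=c.\tag{2}$$

Eliminating $y$ gives $s=Mx+q$, where

$$M=H+\nu I+\nu^{-1}A^TA,\qquad q=c-\nu^{-1}A^Tb.$$

The parameters follow the schedule

$$\nu(t)=\max\{\zeta\exp(-t),\zeta^{-1}\},\qquad\mu(t)=\min\{\zeta^2,\zeta^4\exp(-t)\},\qquad t\ge0.$$

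Only $\nu$ moves in the first phase $t<2L$, and only $\mu$ moves in the second phase $t>2L$. The condition number of $M$ is always at most $\zeta^3$.

### 3.2 The central path of the perturbed problems

For $w>0$, the system $s=Mx+q$, $xs=w$ has exactly one solution with $x$ in each open orthant. It is the minimizer there of $\frac12x^TMx+q^Tx-\sum w_j\log|x_j|$, and it depends smoothly on $(M,q,w)$. The positive solution for $w=\mu e$ is the *center*. For $0<\tau<1$ put

$$\mathcal N_\tau=\{(x,s,\mu):\ x,s>0,\ s=Mx+q,\ \|xs/\mu-e\|\le\tau\}.$$

**Lemma 4** *If $(x,s,\mu)\in\mathcal N_\tau$ and $(\hat x,\hat s)$ is the center for $\mu$, then $\|\log(x/\hat x)\|$ and $\|\log(s/\hat s)\|$ are at most $\tau/(1-\tau)$.*

*Proof* Move $w$ linearly from $\mu e$ to $xs$ in unit time. The solution satisfies $w(x'/x+s'/s)=w'$ and $x'^Ts'\ge0$. Hence $\sum w_j[(x_j'/x_j)^2+(s_j'/s_j)^2]\le\sum w_j'^2/w_j$. Both logarithmic speeds are therefore at most $\|w'\|/\min w\le\tau/(1-\tau)$. □

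Let $(x,s)$ now denote the center at time $t$, and put $d=\dot s/s$. Then $\dot x/x=(\dot\mu/\mu)e-d$. Write $M=G^TG$ and $q=G^Tg$ with the stacked blocks

$$G=(H^{1/2};\ \nu^{-1/2}A;\ \nu^{1/2}I),\qquad g=(0;\ -\nu^{-1/2}b;\ \nu^{-1/2}c).$$

We have $\dot M+(\dot\mu/\mu)M=G^T\Theta G$ and $\dot q=G^T\tilde g$, where:

- in the first phase, $\Theta=\operatorname{diag}(0,I,-I)$, $\tilde g=(0;-\nu^{-1/2}b;0)$ and $\|g\|+\|\tilde g\|\le3\Omega\sqrt\zeta\le\sqrt\mu$;
- in the second phase, $\Theta=-I$ and $\tilde g=0$.

Put $\bar x=x/\sqrt\mu$, $\bar X=\operatorname{diag}(\bar x)$ and $R=(I+G\bar X^2G^T)^{-1}$. Differentiating $s=Mx+q$ gives

$$d=\mu^{-1/2}\bar XG^TR\,(\Theta Gx+\tilde g),\qquad\|d\|\le\sqrt n.\tag{3}$$

To see the inequality in the second phase, note that $d=-(I+\bar XM\bar X)^{-1}\bar XM\bar Xe$. In the first phase use $\|\bar XG^TR\|\le\frac12$ and $\|Gx\|\le\sqrt{n\mu}+\|g\|$. The latter follows from $\|Gx\|^2+g^TGx=n\mu$.

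### 3.3 An iteration of the algorithm

The full Newton step from $(x,s)$ toward the center at time $t+\theta$ is defined by

$$s^+=M(t+\theta)x^++q(t+\theta),\qquad sx^++xs^+=\mu(t+\theta)e+xs.\tag{4}$$

```
t := 0;  θ := 1;  x := √ζ e;  s := M(0)x + q(0)
while t < 5L do
    solve (4)
    if x⁺ > 0, s⁺ > 0 and ‖x⁺s⁺/μ(t+θ) − e‖ ≤ 1/16
        then (x,s) := (x⁺,s⁺);  t := t+θ;  θ := min{1, 2θ}
        else θ := θ/2
return (x, y, s) with y := (b − Ax)/ν(t)
```

**Fig. 1** The algorithm

Every pass through the loop counts as an iteration, and $N$ denotes their number. The starting point lies in $\mathcal N_{1/16}$, because

$$\|xs/\mu-e\|=\|\zeta^{-1}(H+\zeta^{-1}A^TA)e+\zeta^{-3/2}q\|\le4\Omega\sqrt n/\zeta\le1/25.$$

**Lemma 5** *If (P) and (D) have an optimal solution with $\|(x^*,y^*)\|\le\rho$, the output is an $\epsilon$-solution.*

*Proof* At termination $\nu=1/\zeta$ and $x^Ts\le2n/\zeta$. Put $z=(x,y)$ and $z^*=(x^*,y^*)$. By (2),

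$$x^Ts\ge(x-x^*)^T(s-s^*)=(x-x^*)^TH(x-x^*)+\nu z^T(z-z^*).$$

Thus $\|z\|\le\rho+\sqrt{2n}$. By (2) again, both residuals have norm at most $\nu\|z\|\le\epsilon$. □

## 4 Analysis of the algorithm

### 4.1 Upper bound for $N$

We first bound $N$ by an integral along the path, in the spirit of [18].

**Lemma 6** *$N^4\lesssim L^3\int_0^{5L+1}(n+\|d\|_4^4)\,dt$. In particular $N\lesssim\sqrt nL$.*

*Proof* Put $\omega=n^{1/4}+\|d\|_4$. We claim that a step is accepted whenever $\int_t^{t+\theta}\omega\le1/30$.

Let $(\hat x,\hat s)$ be the center at time $t+\theta$, and put $a=x/\hat x$, $a'=s/\hat s$. By Lemma 4, $\|\log a\|_4$ and $\|\log a'\|_4$ are at most $\frac1{15}+\frac1{30}=0.1$. Write $x^+=\hat x(e+\xi)$ and $s^+=\hat s(e+\xi')$. Then (4) gives

$$a'\xi+a\xi'=(a-e)(a'-e),\qquad\xi^T\xi'\ge0.$$

Dividing by $\sqrt{aa'}$ and taking norms yields $\|(\xi,\xi')\|\le\exp(0.2)(\exp(0.1)-1)^2<0.014$. So $x^+,s^+>0$ and $\|\xi+\xi'+\xi\xi'\|<1/16$, as claimed.

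Let $S=\int_0^{5L+1}\omega^4$. By Hölder's inequality, a rejected interval of length $\theta$ carries at least $30^{-4}\theta^{-3}$ of this integral. Between two rejections of length $\theta$, a step of length $\theta/2$ is accepted. So these intervals cover almost every point at most twice, and their number is $\lesssim\min\{L/\theta,\theta^3S\}$. Summing over dyadic $\theta$ gives $\lesssim L^{3/4}S^{1/4}$ rejections.

Accepted steps with $\theta<1$ are no more numerous than rejections. There are at most $5L+1$ accepted steps with $\theta=1$, and $S\ge L$. The last assertion follows from (3). □

### 4.2 The centers of all orthants

Fix $t$. Let $(x^\sigma,s^\sigma)$ solve $s=Mx+q$, $xs=\mu e$ with $\operatorname{sign}x=\sigma$. The instance with signs $\sigma$ has center $(\Sigma x^\sigma,\Sigma s^\sigma)$, and its vector $d$ is given by (3) with $x=x^\sigma$. From now on we work with these signed centers and often omit $\sigma$.

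This subsection applies to any factorization $M=G^TG$, $q=G^Tg$. Let $G_j$ be the columns of $G$, and let $Q_B$ project onto the orthogonal complement of $\{G_j:j\in B\}$. Define

$$h_j(B)=\|Q_{B\setminus j}G_j\|^2,\qquad u_j(B)=Q_{B\setminus j}G_j/\sqrt{h_j(B)}.$$

Both depend only on the edge $(B,j)$. The number $h_j(B)$ lies between the extreme eigenvalues of $M$ and does not increase when $B$ grows. The vectors $u_j(B)/\sqrt{h_j(B)}$, $j\in B$, form the basis dual to $(G_j)_{j\in B}$.

For $i\ne j$ let $r_{ij}(B)=1-h_i(B\cup j)/h_i(B\setminus j)$. This is the squared cosine of the angle between $G_i$ and $G_j$ after projection by $Q_{B\setminus\{i,j\}}$. It is therefore symmetric in $i,j$, and it equals $(u_i(B)^Tu_j(B))^2$ if $B$ contains both indices or neither. Also $u_i(B)^Tu_i(B\triangle j)=\sqrt{1-r_{ij}(B)}$, so

$$\|u_i(B\triangle j)-u_i(B)\|^2\le2r_{ij}(B).\tag{5}$$

To each center we attach a vector indexed by the cube:

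$$\psi_\sigma(B)=\Big(\frac{\det M_{BB}}{\det(I+\bar XM\bar X)}\Big)^{1/2}\prod_{j\in B}\bar x_j.$$

It satisfies

$$\psi(B\cup j)=\psi(B\setminus j)\,\bar x_j\sqrt{h_j(B)}.\tag{6}$$

Parts (i) and (iii) below are quadratic analogues of the orthogonality and eigenvector relations known for critical points of hyperplane arrangements [12, 22]. Part (ii) is a known identity for determinantal measures [10]. Crossing bounds like (iv) appear in [4].

**Lemma 7**

(i) *The $2^n$ vectors $\psi_\sigma$ form an orthonormal basis.*

(ii) $\sum_B\psi(B)^2Q_B=R$.

(iii) *With $p=Gx+g$, we have $\psi(B)(p-Q_Bg)=\sqrt\mu\sum_j\psi(B\triangle j)\,u_j(B)$.*

(iv) *Fix $M$, $q$ and $j$. For almost every real $a$, at most $2^n$ pairs $(\sigma,\mu)$ satisfy $s_j^\sigma(\mu)=a$.*

*Proof* (i) Expansion in principal minors shows that $\|\psi_\sigma\|=1$. It also shows that $\psi_\sigma^T\psi_{\sigma'}$ is a multiple of $\det(I+\bar X\bar X'M)$, where $x'=x^{\sigma'}$. For $\sigma\ne\sigma'$ this determinant vanishes, because $M(x-x')=-\mu(x-x')/(xx')$.

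(ii) For any vector $v$, expand $\det(I+G\bar X^2G^T+vv^T)$ in the Gram determinants of the columns of $[G\bar X,v]$. Division by $\det(I+G\bar X^2G^T)$ gives $1+v^TRv=1+\sum_B\psi(B)^2\|Q_Bv\|^2$.

(iii) Since $G^Tp=s$, we have

$$Q_B(p-g)=\sum_{j\notin B}x_j\sqrt{h_j}\,u_j,\qquad(I-Q_B)p=\sum_{j\in B}s_ju_j/\sqrt{h_j}.$$

Add these identities and use (6) and $x_js_j=\mu$.

(iv) Multiply (iii) by $G_j^T$. This shows that $\psi_\sigma$ is an eigenvector, with eigenvalue $s_j^\sigma$, of a matrix $S_0+\sqrt\mu S_1$, where $S_0$ is diagonal and $S_0,S_1$ do not depend on $\sigma$ or $\mu$. If $a$ is not an entry of $S_0$, then $\det(S_0+zS_1-aI)$ is a nonzero polynomial in $z$ of degree at most $2^n$. The multiplicity of each root is at least the nullity there. □

### 4.3 Removing unstable edges

Let $\pi_j$ be independent and uniform on $[0,1]$, and put $B(\alpha)=\{j:\pi_j\le\alpha\}$. Given $0<\delta\le\frac14$, call $j$ *stable* if

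$$h_j(B(\tfrac12-2\delta))\le2\,h_j(B(\tfrac12+2\delta)).$$

Let $U(\delta)$ be the expected number of unstable indices, and put $\lambda=64L/\delta$.

**Lemma 8** *There is a set $\mathcal E$ of edges, independent of $\sigma$, that omits on average at most $U(\delta)+2n\zeta^{-6}$ edges at a vertex, and such that for every $B$ and every $i\notin B$,*

$$\sum_{j:(B,j)\in\mathcal E}u_j(B)u_j(B)^T\preceq2\lambda I,\qquad\sum_{j\ne i:(B,j)\in\mathcal E}r_{ij}(B)\le5\lambda.\tag{7}$$

*Proof* Put $B=B(\frac12)$ and $B^\pm=B(\frac12\pm\delta)$. Consider the following events.

(a) $\displaystyle\sum_{j\notin B}\frac{h_j(B)}{h_j(B^-)}u_j(B)u_j(B)^T\preceq\lambda I$.

(b) $\displaystyle\sum_{j\in B}\frac{h_j(B^+)}{h_j(B)}u_j(B)u_j(B)^T\preceq\lambda I$.

(c) For every $i$, (b) holds for the sets $B\cup i$ and $B^+\cup i$, with the sum taken over $j\in B\setminus i$.

(d) For every $i$, some $B'=B(\alpha)$ with $\frac12+\delta\le\alpha\le\frac12+2\delta$ satisfies $\sum_{j\in B'\setminus i}r_{ij}(B')\le\lambda$.

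For (a), condition on $B^-$ and apply Lemma 1 with $\Lambda=64L$ to the vectors $u_j(B^-)$, $j\notin B^-$, selecting those with $j\in B$. The selection probability is $\delta/(\frac12+\delta)\ge\delta$, and the projected vectors are those in (a). The failure probability is at most $n\zeta^{-8}$.

For (b), condition on $B^+$ and use the vectors $u_j(B^+)$, $j\in B^+$, selecting those with $j\notin B$. Within the span of $(G_j)_{j\in B^+}$, the complement of the selected vectors is the span of $(G_j)_{j\in B}$. Projection onto it takes the remaining dual basis vectors to the dual basis of $(G_j)_{j\in B}$, which gives (b). The proof of (c) is the same.

For (d), let $\alpha=(\frac12+2\delta)\exp(-z)$. As $z$ increases, the elements of $B(\alpha)$ leave independently at rate one. The departure of $j\ne i$ multiplies $1/h_i$ by $1-r_{ij}$. Let $\varphi(z)$ be the sum in (d). Then $h_i^{-1}\exp\int_0^z\varphi$ is a martingale, so $\mathbb E\exp\int_0^z\varphi\le\zeta^3$. The range of $z$ in (d) has length at least $\delta$. Hence (d) fails for a given $i$ with probability at most $\zeta^{3-64}$.

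All four events therefore hold with probability at least $1-\zeta^{-6}$. We show that they imply (7) for the sums over stable $j$. The vectors in (a) are orthogonal to those in (b), which gives the first inequality. Testing (a) against $u_i(B)$ bounds the terms $j\notin B$ of the second sum by $2\lambda$. For stable $j\in B$, with $B'$ from (d),

$$h_j(B^+\cup i)\ge h_j(B'\cup i)=(1-r_{ij}(B'))\,h_j(B'\setminus i)\ge\tfrac12(1-r_{ij}(B'))\,h_j(B\cup i).$$

Testing (c) against $u_i(B\cup i)$ gives $\sum(1-r_{ij}(B'))r_{ij}(B)\le2\lambda$ over these $j$. By (d), $\sum r_{ij}(B)\le3\lambda$ over these $j$.

Finally, condition on the distances $|\pi_j-\frac12|$. Then $B$ is uniform and determines $\pi$, and stability of $j$ is a property of the edge $(B,j)$. Let $\mathcal E$ consist of the stable edges at both of whose ends (a)–(d) hold. Some choice of the distances achieves the stated average. □

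### 4.4 Upper bound for $\mathbb E\|d\|_4^4$

**Lemma 9** *With the sum taken over dyadic $\delta\in[\frac1n,\frac14]$,*
$$\mathbb E_\sigma\|d\|_4^4\lesssim L\log(2n)\Big(n+\sum_\delta U(\delta)/\delta\Big).$$

*Proof* For a vector-valued function $V$ on the cube, define $\mathcal D(V)=\sum_B\psi(B)\bar XG^TQ_BV(B)$. By Lemma 7(ii), $\mathcal D\mathcal D^T=\bar XG^TRG\bar X\preceq I$. By (6), $\mathcal D(V)_i=\sum_{B\not\ni i}\psi(B\cup i)\,u_i(B)^TV(B)$. Therefore

$$\|\mathcal D(V)\|^2\le\sum_B\|V(B)\|^2,\qquad\mathcal D(V)_i^2\le\sum_{B\not\ni i}\big(u_i(B)^TV(B)\big)^2.\tag{8}$$

Fix $\delta$ and take $\mathcal E$ from Lemma 8. By (3) and Lemma 7, $d=\mathcal D(V_0+V_1+V_2)$, where

$$V_0(B)=\mu^{-1/2}\psi(B)\big(\tilde g-\Theta(I-Q_B)g\big),\qquad V_1(B)=\Theta\sum_{j:(B,j)\in\mathcal E}\psi(B\triangle j)u_j(B),$$

and $V_2$ is the corresponding sum over the omitted edges.

We have $\|\mathcal D(V_0)\|\le1$ in the first phase, by (8), and $\mathcal D(V_0)=0$ in the second. By Lemma 7(i), $\mathbb E_\sigma\psi(B)\psi(B')$ equals $2^{-n}$ if $B=B'$ and vanishes otherwise. Hence

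$$\mathbb E\|\mathcal D(V_2)\|^2\le U(\delta)+2n\zeta^{-6}.$$

For $V_1$, (8) gives $|\mathcal D(V_1)_i|\le\|T_i\psi\|$. Here $T_i$ has the entries $u_i(B)^T\Theta u_j(B)$ in the positions $(B,B\triangle j)$ with $i\notin B$ and $(B,j)\in\mathcal E$, and zeros elsewhere. Weight each edge by the larger absolute value of its two entries. At a vertex $B\not\ni i$, the weight of $(B,j)\in\mathcal E$ is at most

$$|u_i(B)^T\Theta u_j(B)|+\|u_i(B\triangle j)-u_i(B)\|.$$

By (5) and (7), the squared weights there sum to at most $24\lambda$. At a vertex containing $i$ they sum to at most $1$. Lemma 2 with $l=\lceil4\log(2n)\rceil$ now provides an absolute constant $C_0$ such that

$$\mathbb P\big(|\mathcal D(V_1)_i|>v_\delta/4\big)\le(2n)^{-4},\qquad v_\delta^2:=C_0L\log(2n)/\delta\ge16.$$

Together these estimates give

$$\mathbb E\,\#\{i:|d_i|>v_\delta\}\le n(2n)^{-4}+4\big(U(\delta)+2n\zeta^{-6}\big)/v_\delta^2.$$

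Since $\|d\|\le\sqrt n$ and $v_{\delta/2}^4=4v_\delta^4$,

$$\|d\|_4^4\le nv_{1/4}^2+\sum_{\delta:\,v_\delta<\sqrt n}4v_\delta^4\,\#\{i:|d_i|>v_\delta\}.$$

Taking expectations proves the lemma. □

### 4.5 Complexity analysis

It remains to bound $U(\delta)$. We use that $\log h_j$ is monotone and ranges over an interval of length at most $3L$, an idea familiar from correlation rounding [15]. By Markov's inequality,

$$U(\delta)\log2\le\sum_j\mathbb E\big[\log h_j(B(\tfrac12-2\delta))-\log h_j(B(\tfrac12+2\delta))\big].\tag{9}$$

The laws of the two random sets have Hellinger affinity $(1-16\delta^2)^{n/2}$, so their total variation distance is at most $4\delta\sqrt n$. Thus $U(\delta)\lesssim\delta n^{3/2}L$, whichever variables have been deleted.

For $\gamma>0$, define $\Phi(\alpha)=\sum_j\mathbb E\log h_j(B(\alpha))$ from the data before deletion. This function is monotone, with total variation at most $3nL$. Deletion replaces $M$ by a principal submatrix. So, given $\beta$, the expectation of the right side of (9) is at most

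$$\Phi\big((1-\beta)(\tfrac12-2\delta)\big)-\Phi\big((1-\beta)(\tfrac12+2\delta)\big).$$

A given point lies between these two arguments only for $\beta$ in a set of measure at most $8\delta$. Averaging over $\beta$ gives $\mathbb EU(\delta)\lesssim\delta nL/\gamma$.

Hence $\mathbb EU(\delta)\lesssim\delta nL/\bar\gamma$ for all $\gamma$. Inserting this into Lemmas 9 and 6 gives our first main result. (If all variables are deleted, put $N=0$.)

**Theorem 1** *Let the data be arbitrary, with $H\succeq0$, and let $\zeta$ and $L$ satisfy (1). The algorithm stops after $O(\sqrt nL)$ iterations on every instance. It returns an $\epsilon$-solution if an optimal solution with $\|(x^*,y^*)\|\le\rho$ exists. In the model with parameter $\gamma\in[0,1]$,*

$$\mathbb EN\le(\mathbb EN^4)^{1/4}\lesssim(n/\bar\gamma)^{1/4}\,L^{3/2}\sqrt{\log(2n)}.$$

## 5 A matching lower bound

The hard problems have a large block and a small block of variables, coupled through $H$. As $\mu$ decreases, the barrier terms of the large block push the small block through many sharp changes of its active set.

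In this section $n$ is large, $\zeta=n^{20}$ and $\nu=n^{-20}$. Let $\mathcal I$ be the time interval, in the second phase, on which $1\le\mu\le2$.

### 5.1 Line segments in the neighborhood

Along a full Newton step in the second phase, with step fraction $\alpha$ and $\mu$ interpolated linearly, the vector $r=xs-\mu e$ satisfies $r(\alpha)=(1-\alpha)r(0)+\alpha^2r(1)$. Hence the accepted steps form a polygonal line in $\mathcal N_{1/16}$.

**Lemma 10** *Suppose that a polygonal line in $\mathcal N_\tau$ with $N'$ segments joins $\mu=2$ to $\mu=1$. For every index set $J$,*
$$\int_{\mathcal I}\|d_J\|_4\,dt\le C_\tau\big(N'+|J|^{1/4}\big).$$

*Proof* Constants here depend on $\tau$. Choose at most $N'$ subsegments whose $\mu$-ranges partition $[1,2]$. Parametrize one of them by $\alpha\in[0,1]$, with increments $\Delta x,\Delta s,\Delta\mu$. The quadratic polynomial $xs-\mu e$ has norm at most $2$, so its derivatives are bounded:

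$$\|s\Delta x+x\Delta s-\Delta\mu\,e\|\lesssim1,\qquad\|\Delta x\Delta s\|\lesssim1.$$

For real numbers, $\max\{|a|,|a'|\}\le|a+a'|+\sqrt{|aa'|}$. Thus $\Delta x/x$ and $\Delta s/s$ have bounded entries, and $\|(\Delta s/s)_J\|_4\lesssim1+|\Delta\mu||J|^{1/4}$.

Let $(\hat x,\hat s)$ be the center for $\mu(\alpha)$. Lemma 4 now gives $\|\hat s\Delta x+\hat x\Delta s-\Delta\mu\,e\|\lesssim1$, whereas $\hat s\hat x'+\hat x\hat s'=\Delta\mu\,e$. So the vectors $(\Delta x-\hat x')/\hat x$ and $(\Delta s-\hat s')/\hat s$ have a sum of bounded norm. Their inner product is nonnegative, so each has bounded norm. Therefore $\|(\hat s'/\hat s)_J\|_4\lesssim1+|\Delta\mu||J|^{1/4}$. Integrate over $\alpha$ and sum over the subsegments. □

### 5.2 The hard problems

Let $k$ be an integer with $\sqrt n\log n\le k\le5n/\log^6n$, and put

$$K=\lceil\sqrt{kn}/\log^2n\rceil,\qquad D=K/k,\qquad v=\sqrt{n/k},\qquad\eta=1/128.$$

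Then $K=o(n)$ and $D\to\infty$. The first block has $n-K$ variables, and the second block $J$ has $K$ variables. Put $m_1=\lfloor(n-K)/2\rfloor-k$ and $m_2=\lfloor K/2\rfloor-k$. The data are

$$A=\operatorname{diag}(A_1,A_2),\qquad H=Z^TZ,\qquad b=(0;b_2),\qquad c=Z^Tz.$$

Here $A_l$ has $m_l$ rows and $Z$ has $8k$ rows. The entries of $A_1,A_2,Z,b_2,z$ are independent centered normal variables. Those of $z$ have variance $\eta^2n/(8k)$, and the others have variance $1$. In Lemmas 11–14 a fixed set of at most $k/2$ variables may have been deleted, and in Lemmas 11 and 12 one more.

We use the factorization

$$G=(Z;\ \nu^{-1/2}A;\ \nu^{1/2}I),\qquad g=g'+g'',\qquad g'=(z;0;0),\quad g''=(0;-\nu^{-1/2}b;0),$$

and write vectors in this space as $u=(u_Z;u_A;u_I)$. Define $Wu=(\nu^{-1/2}u_{A_2};u_Z)$, and let $F$ be the standard normal matrix $(A_2;Z_J)$. Then

$$G_j^Tu=F_j^TWu+\sqrt\nu\,(u_I)_j\qquad(j\in J).\tag{10}$$

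Also $g=W^Ta$, where $a=(-b_2;z)$ has dimension at most $K$ and covariance $\Gamma\succeq I$.

Write $B_1,B_2$ for the parts of $B$ in the two blocks, and $F_B$ for the columns of $F$ in $B_2$. An event has *overwhelming* probability if it fails with probability at most $\exp(-C^{-1}\log^2n)$.

**Lemma 11** *Let $B$ be uniform and independent of the data. With overwhelming probability, $B$ and all its neighbors in the cube satisfy $k/2\le|B_l|-m_l\le2k$ and the following.*

(a) *For all $w=(w_A;w_Z)$, with $E_B(w)=35k^{-1}\log n\,\|F_B^Tw\|_1$,*
$$\|w\|\le48\sqrt D\|w_Z\|+E_B(w),\qquad\sqrt D\|w_Z\|\le16\|w\|+E_B(w).$$

(b) *$\|u_A\|\le4\sqrt{\nu n}\,\|u\|$ for $u$ in the range of $Q_B$, and $\|\xi\|\le\|Z\xi\|+4\sqrt n\|A\xi\|$ for $\xi$ supported on $B$.*

(c) *$\|WQ_B\|^2\lesssim D$, $\ \|WQ_B\|_F^2\lesssim K$, and $h_j(B)\lesssim K$ for $j\in J$.*

*Proof* Each neighbor of $B$ is also uniform, so it suffices to treat $B$. The cardinality bounds follow from Hoeffding's inequality.

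(a) Put $\chi=\sqrt D\|w_Z\|/\|w\|$. Both inequalities are trivial if $1/48<\chi<16$. Apply Lemma 3(ii) to $F_B^T$, minimizing over the remaining $w$ with $(1+\chi)\|w\|=1$ and maximizing over the unit $\infty$-norm ball. With overwhelming probability the auxiliary vectors satisfy

$$\|f\|\ge\|h_A\|+\frac k{8\sqrt K},\qquad\|h_A\|\ge\frac{\sqrt K}2,\qquad\|h_Z\|\le3\sqrt k,\qquad\|f\|_\infty\le\log n.$$

Choose the point $f/\|f\|_\infty$ of the ball, and use $\|w\|-\|w_A\|\ge\|w_Z\|^2/(2\|w\|)$. The auxiliary objective is then at least

$$\frac{\|f\|}{\|f\|_\infty}\cdot\frac{k\|w\|}{\sqrt K}\Big(\frac18+\frac{\chi^2}4-3\chi\Big)\ge\frac k{34\log n},$$

because the bracket is at least $(1+\chi)/17$. Thus $E_B(w)\ge(1+\chi)\|w\|$ for all these $w$, which proves (a).

(b) By Lemma 3(i), with overwhelming probability, $\|Z\|\le3\sqrt n$, $\|A_B^Ty\|\ge\|y\|$ for all $y$, and $\|Z\xi\|\ge\|\xi\|$ on $\ker A_B$, whose dimension is at most $4k$. The first claim follows from $G_B^Tu=0$. For the second, split $\xi$ into its components in and orthogonal to $\ker A_B$.

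(c) For $u$ in the range of $Q_B$, (10) gives $\|F_B^TWu\|_1\le\sqrt{\nu n}\|u\|$. By (a), $\|Wu\|\le48\sqrt D\|u_Z\|+n^{-2}\|u\|$. This gives the first two bounds, since $u_Z$ has $8k$ entries and $u$ has at most $2n$. Finally, $h_j(B)=\nu+\|Q_{B\setminus j}W^TF_j\|^2$, and $F_j$ is independent of $Q_{B\setminus j}$. Apply Lemma 3(i) with $t=\log n$. □

We call such a set $B$ *good*. This notion depends only on $A$ and $Z$. For good $B$, parts (b) and (c), applied to $B\setminus j$ and $B\cup j$, give

$$\|u_j(B)_{A,I}\|^2\lesssim\nu n,\qquad\|Wu_j(B)\|^2\lesssim D.\tag{11}$$

### 5.3 The motion of the multipliers

Take $t$ uniform in $\mathcal I$ and $\sigma$ uniform, independently of the data. Put $p=Gx+g$ and $w=Wp$. We show that the direction of $w$ turns at a rate bounded away from zero.

**Lemma 12** *With probability at least $1/4$,*

$$\|w\|\asymp\sqrt{Dn},\qquad\min_\alpha\|\dot w-\alpha w\|\gtrsim\sqrt{Dn},\qquad\operatorname{tr}(WRW^T)+\|\Gamma^{-1}a\|^2\lesssim K.$$

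*Proof* Draw $B$ with probability $\psi_\sigma(B)^2$. By Lemma 7(i), $B$ is uniform and independent of the data and of $t$. Put $\Delta=p-Q_Bg$. By Lemma 7(i) and (iii),

$$\mathbb E[\Delta\Delta^T\mid\text{data},t,B]=\mu\sum_ju_j(B)u_j(B)^T.$$

Using (11) and Lemma 11(c), we obtain

$$\mathbb E(g'^T\Delta)^2\lesssim\frac{n^2}k,\quad\mathbb E(g''^T\Delta)^2\lesssim nD,\quad\mathbb E\|\Delta_{A,I}\|^2\lesssim\nu n^2,\quad\mathbb E\|Q_Bg''\|^2\lesssim K.\tag{12}$$

Sets that are not good contribute negligibly here, since the conditional expectations given $(A,Z,B)$ are always polynomially bounded. In the same way, Lemma 7(ii) gives $\mathbb E\,g''^TRg''\lesssim K$ and $\mathbb E\operatorname{tr}(WRW^T)\lesssim K$. Also $\mathbb E\|\Gamma^{-1}a\|^2\le K$. So the last assertion of the lemma holds with probability $0.99$.

*Step 1: the $Z$-components.* We have

$$\|p\|^2=x^Ts+\|Q_Bg\|^2+g^T\Delta,\qquad x^Ts=(1-o(1))n\mu.$$

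Moreover $\|z\|^2/(\eta^2n)\to1$ in probability, and $0\preceq R\preceq I$. By (12), with probability $1-o(1)$,

$$\tfrac12\sqrt n\le\|p_Z\|\le\|p\|\le2\sqrt n,\qquad|z^Tp_Z|\le2\eta^2n,\qquad\|Rg\|\le2\eta\sqrt n.$$

For good $B$, the $Z$-block of $I-Q_B$ has trace at most $|B|-m_1-m_2+o(1)\le4k+o(1)$, by Lemma 11(b). Hence $\mathbb E\,g'^T(I-R)g'\le(\frac12+o(1))\eta^2n$. By Markov's inequality at the level $0.7\eta^2n$, with probability at least $\frac27-o(1)$ we also have

$$z^T(Rg)_Z\ge\eta^2n/4.$$

On this event $\|(Rg)_Z-\alpha p_Z\|\gtrsim(1+|\alpha|)\sqrt n$ for all $\alpha$. For $|\alpha|\le1/16$ this follows by taking the inner product with $z$, and otherwise from the triangle inequality.

Differentiating $xs=\mu e$ gives $\dot p=-RGx$. Since $G\bar X^2G^Tp=Gx$, we also have $p=R(2Gx+g)$. Thus $2\dot p=Rg-p$, and

$$\|\dot p_Z-\alpha p_Z\|\gtrsim(1+|\alpha|)\sqrt n\qquad\text{for all }\alpha.\tag{13}$$

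*Step 2: the full vectors.* Fix the data, $t$, $\sigma$ and $j\in J$. By (6) and Lemma 11(c), the probability that $B$ is good and contains $j$ is at most $\phi(s_j)$, where $\phi(r)=\min\{1,CK/r^2\}$. We have $|r|\phi(r)\lesssim\sqrt K$. By Lemma 7(iv) and a change of variables,

$$\mathbb E_\sigma\int_{\mathcal I}|\dot s_j|\,\phi(s_j)\,dt\le\int_{\mathbb R}\phi\lesssim\sqrt K.$$

Hence $\sum_{j\in B_2}(|s_j|+|\dot s_j|)$, restricted to good $B$, has expectation $\lesssim K^{3/2}$.

By (10), $F_j^Tw=s_j-\nu x_j$. On the event of Step 1, $\nu(\|x\|_1+\|\dot x\|_1)\le\sqrt{\nu n}\,(\|p\|+\|\dot p\|)=o(1)$. Since $K^{3/2}k^{-1}\log n\lesssim\sqrt{Dn}/\log n$, we get

$$E_B(w)+E_B(\dot w)=o(\sqrt{Dn})$$

on that event, outside a set of probability $o(1)$. Now apply Lemma 11(a) to $w$ and to $\dot w-\alpha w$, using (13). The total probability is at least $\frac27-0.01-o(1)>\frac14$. □

### 5.4 Fast coordinates

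**Lemma 13** *There is an absolute constant $C_1$ such that $\mathbb P(|d_j|\ge v/C_1)\gtrsim1/v$ for each $j\in J$.*

*Proof* Condition on $\sigma_j=1$, and write $f=F_j$, $\xi=x_j$. Denote the vector $(-b_2;z)$ of the given instance by $a^+$. The other variables form the center of the *reduced* instance, in which $j$ is deleted and $a^+$ is replaced by $a=a^++\xi f$. Below, $w$, $\dot w$ and $\hat R=WRW^T$ refer to the reduced instance, with $a$ held fixed in the time derivative. Then

$$s_j=f^Tw(a)+\nu\xi,\qquad\xi s_j=\mu.\tag{14}$$

Differentiating the equations of the center gives $\partial p/\partial g=R$, so $\partial w/\partial a=\hat R$.

For a given $a$, (14) determines a unique $\xi(a)>0$. Thus $a\mapsto a^+=a-\xi(a)f$ is a smooth bijection, with Jacobian

$$1+\frac{\xi f^T\hat Rf}{s_j+\nu\xi}\ge1.$$

Compare the true law of $(f,a)$ with the product law, in which $a$ is normal with covariance $\Gamma$ and independent of everything else. The density ratio is at least

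$$\exp\big(\xi f^T\Gamma^{-1}a-\tfrac12\xi^2\|f\|^2\big).\tag{15}$$

Under the product law, condition on a reduced instance satisfying Lemma 12. Since $\sqrt K/\|w\|\asymp1/v$, the event

$$\sqrt K\le f^Tw\le2\sqrt K$$

has probability $\gtrsim1/v$. Given such a value of $f^Tw$, the component of $f$ along $w$ has length at most $1$, and the rest of $f$ is standard normal. In particular $f^T\dot w$ has standard deviation $\gtrsim\sqrt{Dn}$. So, with conditional probability at least $\frac12$,

$$|f^T\dot w|\gtrsim\sqrt{Dn},\qquad\|f\|^2+f^T\hat Rf+(f^T\Gamma^{-1}a)^2\lesssim K,$$

where the second bound uses Markov's inequality. On these events $\xi\le2/\sqrt K$ and $s_j\le3\sqrt K$. Hence (15) is $\gtrsim1$, and the events have probability $\gtrsim1/v$ under the true law as well.

Along the path of the given instance $a^+$ is fixed. Therefore

$$s_jd_j=f^T\dot w+\dot\xi\,(f^T\hat Rf+\nu),\qquad\dot\xi=-\xi(1+d_j).$$

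This gives $\sqrt{Dn}\lesssim\sqrt K(1+|d_j|)$, that is, $1+|d_j|\gtrsim v$. Since $v\to\infty$, the lemma follows. □

### 5.5 The lower bound

Define $\mathcal N^0_\tau$ like $\mathcal N_\tau$, but with the unperturbed equations of (P) and (D). Let $N_\tau$ be the least number of segments of a polygonal line in $\mathcal N_\tau^0$ from $\mu=2$ to $\mu=1$. Put $N_\tau=0$ if the instance is not strictly feasible.

**Lemma 14** *Fix $\tau\in(0,1)$. With probability $1-O(1/n)$, the instance is strictly feasible, and $\mathcal N_{(1+\tau)/2}$ contains a polygonal line from $\mu=2$ to $\mu=1$ with at most $N_\tau$ segments.*

*Proof* With overwhelming probability, $A,Z,b,z$ have norm at most $3\sqrt n$, and $A$ has a right inverse $A^+$ with $\|A^+\|\le1$.

Use the decomposition $p=Q_Bg+\Delta$ at $\mu=1$, where (12) also holds. With probability $1-O(1/n)$, $B$ is good, $\|Q_Bg\|\le n$ and $\|\Delta_{A,I}\|\le\sqrt\nu\,n^{3/2}$. Write $Q_Bg=g+G\xi$ with $\xi$ supported on $B$. Lemma 11(b) gives $\|\xi\|\lesssim n$ and $\|(Q_Bg)_{A,I}\|\lesssim\sqrt\nu\,n^{3/2}$. Since $p_{A,I}=\sqrt\nu(-y;x)$, the center satisfies $\|x\|,\|y\|\le n^2$. Hence $\|s\|\lesssim n^3$, and in the coordinates of the instance all entries of $x$ and $s$ are $\gtrsim n^{-3}$.

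The map $(x,y)\mapsto(x-\nu A^+y,\,y)$, with $s$ recomputed, is an affine bijection from the solutions of the unperturbed equations onto those of (2). It moves a point by $\lesssim\nu n\|(x,y)\|$. The preimage $(x^0,s^0)$ of the center is therefore strictly feasible, with entries $\gtrsim n^{-3}$ and $x^{0T}s^0\le2n$.

Let $(x,s,\mu)\in\mathcal N^0_\tau$ with $1\le\mu\le2$. From $(x-x^0)^T(s-s^0)\ge0$ we get $\|x\|_1+\|s\|_1\lesssim n^4$. So $\|y\|\lesssim n^5$, and all entries of $x,s$ are $\gtrsim(1-\tau)n^{-4}$. The map moves this point by $O(n^{-14})$, and so takes it into $\mathcal N_{(1+\tau)/2}$. Apply the map to a subarc of an optimal polygonal line that joins $\mu=2$ to $\mu=1$ within this range. □

**Theorem 2** *Fix $\tau\in(0,1)$. For all large $n$ and every $\gamma\in[0,1]$ there are data with $n$ variables and $\Omega\le9n$ such that, in the model with parameter $\gamma$,*

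$$\min\{\mathbb EN,\ \mathbb EN_\tau\}\ge\frac{(n/\bar\gamma)^{1/4}}{C_\tau\log^9n}.$$

*Here $N$ counts the iterations of the algorithm with $\zeta=n^{20}$, so that $L=20\log n$.*

*Proof* Let $\gamma_0=\min\{\gamma,\log^{-6}n\}$ and $k=\lceil\max\{\sqrt n\log n,\,4\gamma_0n\}\rceil$, and draw the data as in Section 5.2. With probability at least $\frac12\log^{-6}n$, we have $\beta\le\gamma_0$ and at most $k/2$ variables are deleted. Condition on such a set of deleted variables.

Let $Y$ be the number of $j\in J$ with $|d_j|\ge v/C_1$. By Lemma 13, $\mathbb EY\gtrsim K/v\ge k/\log^2n$. By (3), $Y\le C_1^2k$ always. So the lower bound on $\mathbb EY$ persists when we restrict to the event $\mathcal G$ of Lemma 14. Moreover $\|d_J\|_4\gtrsim vY^{1/4}\gtrsim vY/k^{3/4}$. Therefore

$$\mathbb E\Big[1_{\mathcal G}\int_{\mathcal I}\|d_J\|_4\,dt\Big]\gtrsim\frac K{k^{3/4}}=D^{3/4}K^{1/4}.$$

Since $D\to\infty$, Lemmas 10 and 14 give

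$$\mathbb E\min\{N,N_\tau\}\ge\frac K{C_\tau k^{3/4}}\ge\frac{n^{1/2}}{C_\tau k^{1/4}\log^2n}.$$

Remove the conditioning and use $k\le5\bar\gamma n\log n$. This gives the stated bound on average over the data. Data with $\Omega>9n$ contribute negligibly, because they are exponentially rare and $\|d\|_4\le\sqrt n$ in the integral above. Hence some data with $\Omega\le9n$ satisfy the bound. □

## 6 Conclusions

With random signs and deletion parameter $\gamma$, the average complexity of the full-Newton step algorithm for the worst data is $(n/\bar\gamma)^{1/4}$, up to logarithmic factors. No method that follows the central path by line segments in a fixed 2-norm neighborhood, in the variables $(x,s,\mu)$, has a smaller exponent. Sign symmetry thus allows steps that are polynomially longer than the worst-case theory permits, but it does not allow a constant update in this neighborhood.

The results are confined to the orthant. The exact exponent for wide neighborhoods or weighted paths, and an analogue for other symmetric cones, are not settled here.
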